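\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bn}{\bm{n}}
\newcommand{\ho}{\widehat{\bm{o}}}
\newcommand{\Obar}{\overline{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\!\langle #1|}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\du}{\,\mathrm{d}u}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\E}{\mathbf{E}}

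\title{Pretty simple shadow tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof that $O(\log(m)\log(m/\delta)/\eps^2)$ copies of a quantum state suffice to estimate $m$ bounded observables to within $\pm\eps$ with probability $1-\delta$.
This theorem is due to Grewal, Pelecanos, Spilecki, Tang, and Wright, and independently to Jeronimo, Huang, and Liu.
As in their proofs, the algorithm comes from the integral pretty good measurement and the minimax theorem.

Our analysis starts from a least-squares problem whose solution produces this measurement, and bounds the error by a change of variables in that problem.
It quotes no entropy inequality or recovery theorem, and it needs neither reweighting of the prior nor iterative refinement of the accuracy.
Beyond linear algebra and calculus, it uses only the minimax theorem and Hoeffding's inequality.
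\end{abstract}

{\small\noindent\textbf{A.I.\ disclosure.}
This paper, including its proofs, was written by an A.I.\ model.}

\tableofcontents

\section{Introduction}

Classical data can be consulted as often as one likes.
For this reason, $O(\log(m/\delta)/\eps^2)$ samples from a distribution determine the means of $m$ bounded functions to within $\pm\eps$, with probability $1-\delta$.
Quantum data wears out: copies of a state that have been used to measure one observable may be useless for the next.

\emph{Shadow tomography}~\cite{Aar18} asks how much this costs.
The input is a known list of Hermitian matrices $O_1,\ldots,O_m\in\mathbb{C}^{d\times d}$ with $\|O_i\|_\infty\le 1$, together with copies of an unknown state $\rho$.
With probability at least $1-\delta$, the algorithm must return all $m$ numbers $\tr(O_i\rho)$ to within $\pm\eps$.

Aaronson's original algorithm and its successors~\cite{Aar18,AR19,BO24,COPW26} use a number of copies polylogarithmic in both $m$ and $d$.
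Removing the dependence on $d$ at first cost a factor of about $\sqrt m$~\cite{Sin25,COPW26}.
In 2026, Grewal, Pelecanos, Spilecki, Tang, and Wright~\cite{GPSTW26} and Jeronimo, Huang, and Liu~\cite{JHL26} independently obtained a bound that is polylogarithmic in $m$ and free of $d$.
The purpose of this paper is to prove their bound more simply.

\subsection{Results}

Throughout, $m\ge 2$ and $\eps,\delta\in(0,1)$, and logarithms are natural.

\begin{theorem}[\cite{GPSTW26,JHL26}]
\label{thm:main}
In every dimension $d$, shadow tomography can be solved with
\[
O\!\left(\frac{\log(m)\log(m/\delta)}{\eps^2}\right)
\]
copies of $\rho$, where the implied constant is universal.
\end{theorem}

We obtain this by repeating a single measurement and taking medians.
That measurement answers all $m$ questions at once, and each answer is correct with probability at least $3/4$.

\begin{theorem}
\label{thm:weak}
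For any observables $O_1,\ldots,O_m$ as above, there is a measurement on $\lceil 100/\eps^2\rceil\cdot\lceil 12\log(10m)\rceil$ copies, with outcome $\ho\in\mathbb{R}^m$, such that for every state $\rho$ and every $i\in[m]$,
\[
\Pr\big[\,|\ho_i-\tr(O_i\rho)|>\eps\,\big]\le\frac14 .
\]
\end{theorem}

The complete proof is in Sections~\ref{sec:prelim} and~\ref{sec:avg}.
It uses the assumption $\|O_i\|_\infty\le1$ only to bound a variance.
Both theorems therefore also hold for observables of any norm, on those states $\rho$ in which each $O_i$ has variance at most $1$.

\paragraph{Related work.}
Like the two earlier proofs, ours does not give an efficient algorithm, and it remains a factor of $\log(m)$ above the classical rate.
For observables specified by circuits, Li~\cite{Li26} has recently given a polynomial-time algorithm with the larger copy complexity $O(\log^4(m)\log(m/\delta)/\eps^2)$.

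\section{Background}
\label{sec:background}

This section describes the earlier proofs, what we take from them, and what we do differently.
The later sections do not depend on it.

\subsection{The two earlier proofs}

Both proofs first suppose that $\rho$ is drawn from a known prior.
They apply a variant of the pretty good measurement (PGM) to a random number of copies, and they remove the prior with the minimax theorem, as Harrow and Winter~\cite{HW12} did for state discrimination.

Grewal et al.~\cite{GPSTW26} use the integral PGM.
They show that for each observable, the states on which it often errs have exponentially small prior mass.
To do so they attach Bernoulli registers to the state and pass to relative entropy by Pinsker's inequality.
They then reach a telescoping sum using operator concavity of the logarithm, several applications of quantum data processing, two entropy identities, and a risk bound for the Laplace estimator~\cite{MG22}.
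Medians now give $O(\log^2(m/\delta)/\eps^2)$ copies, and a boosting argument that repeatedly reweights the prior gives Theorem~\ref{thm:main}.

Jeronimo, Huang, and Liu~\cite{JHL26} obtain their measurement from the universal recovery map of~\cite{JRSWW18}.
They bound its bias on $N$ copies by $O(\sqrt{\log(m)/N})$ and apply minimax to this bound.
Averaging gives $O(\log(m)\log(m/\delta)/\eps^4)$ copies.
An iterative refinement scheme, which calls the constant-accuracy algorithm as a subroutine, then improves $1/\eps^4$ to $1/\eps^2$.

\subsection{The PGM and least squares}

We keep the measurement, the random number of copies, and the telescoping sum from~\cite{GPSTW26}.
Telescoping of this kind is also a standard tool for classical Bayes predictors~\cite{YB99}.
From~\cite{JHL26} we take the idea of applying minimax to a per-observable guarantee before amplifying it, which makes boosting unnecessary.
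Our prior is thus on pairs $(\rho,i)$, and the index $i$ is hidden from the algorithm.

Call $i$, together with a rounding of $\tr(O_i\rho)$, the \emph{class} of the pair, and split the copies into blocks of size $O(1/\eps^2)$.
We track a nonnegative potential that measures how uncertain the class is given $n$ blocks.
If the PGM on $n$ blocks tends to guess a state that disagrees with the true class, then the next block is informative and the potential drops.
Two observations make this argument short.

\begin{enumerate}
\item
The potential is the value of a least-squares problem, integrated over a regularization parameter $t$, and the minimizers $X_t$ produce the integral PGM as $\int_0^\infty X_tX_t^\dagger\dt$.
Given one more block, we reuse the old minimizers at rescaled values of $t$.
Undoing the rescaling inside the integral makes the PGM's error appear exactly.
This calculation replaces data processing, operator concavity, and recovery maps.

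\item
We score the PGM with Gaussian windows of width $\eps$, one for each class.
A variance calculation then gives accuracy $\eps$ directly.
There may be on the order of $m/\eps$ classes, but their windows sum to $O(m)$, so the potential is only $O(\log m)$ after the first block.
This replaces the Bernoulli and Laplace estimates of~\cite{GPSTW26} and the refinement scheme of~\cite{JHL26}.
\end{enumerate}

The least-squares problem is not ours.
It comes from the variational formula of Pusz and Woronowicz~\cite{PW78} and Kosaki~\cite{Kos86}, according to which the potential $\Psi(P,S)$ below is minus the relative entropy of $P$ with respect to $S$.
That formula is a known route to data processing.
Nor do we claim our key inequality, Lemma~\ref{lem:step}, as a new fact about relative entropy.
It can be derived from data processing and operator concavity, and it is a close relative of ``Ingredient~2'' of~\cite{GPSTW26} and of the recovery inequality of~\cite{SBT17}.
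Our contribution is its direct proof and its use with the windows above.

\section{Preliminaries}
\label{sec:prelim}

All Hilbert spaces are finite-dimensional, and random variables are written in bold.
We use two standard results.
\begin{itemize}
\item \emph{The minimax theorem}~\cite{Sio58}.
If $K$ and $K'$ are nonempty compact convex subsets of finite-dimensional real vector spaces and $g$ is bilinear, then $\min_{u\in K}\max_{v\in K'}g(u,v)=\max_{v\in K'}\min_{u\in K}g(u,v)$.
\item \emph{Hoeffding's inequality}~\cite{Hoe63}.
If $R$ independent events each have probability at most $1/4$, then the probability that at least $R/2$ of them occur is at most $e^{-R/8}$.
\end{itemize}
We also record the integral
\begin{equation}
\label{eq:log}
\int_0^\infty\Big(\frac{1}{a+t}-\frac{1}{1+t}\Big)\dt=\log\frac1a,\qquad a>0.
\end{equation}

\subsection{The integral PGM}

For matrices $0\preceq P\preceq S$, let
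\[
\calD_S(P)\coloneqq\int_0^\infty(S+uI)^{-1}\,P\,(S+uI)^{-1}\du .
\]
Since $\int_0^\infty s(s+u)^{-2}\du=1$ for $s>0$, the matrix $\calD_S(S)$ is the projector $\Pi$ onto the support of $S$.
By comparison, $\calD_S(P)$ converges and is positive semidefinite.
Cyclicity of the trace gives the symmetry
\begin{equation}
\label{eq:symmetry}
\tr\big(P\cdot\calD_S(Q)\big)=\tr\big(Q\cdot\calD_S(P)\big),\qquad 0\preceq P,Q\preceq S.
\end{equation}

\begin{definition}[Integral PGM; see~\cite{BT24,GPSTW26}]
Given finitely many states $\sigma_y$ with probabilities $p_y>0$, put $S=\sum_yp_y\sigma_y$.
The \emph{integral PGM} is the measurement with operators $\calD_S(p_y\sigma_y)$.
These sum to $\Pi$.
We add $I-\Pi$ to any one of them, which changes no outcome probability on the states $\sigma_y$.
\end{definition}

\subsection{A least-squares potential}

\begin{definition}[Cost and potential]
Let $0\preceq P\preceq S$.
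For $t>0$ and any complex matrix $X$ of the same size, define
\[
C_t(X;P,S)\coloneqq\frac1t\tr\big((I-X)P(I-X)^\dagger\big)+\tr\big(SXX^\dagger\big)-\frac{\tr(P)}{1+t},
\]
and let
\[
\Psi(P,S)\coloneqq\int_0^\infty\min_X C_t(X;P,S)\dt .
\]
\end{definition}

Note that $C_t(X;P,S)$ is linear in the pair $(P,S)$.
Its last term is a normalization that makes $\Psi(P,P)=0$.

\begin{lemma}[Solving the least-squares problem]
\label{lem:ls}
Let $0\preceq P\preceq S$.
\begin{enumerate}
\item[(i)] The cost $C_t(\,\cdot\,;P,S)$ has a minimizer $X_t$, continuous in $t$, with $\int_0^\infty X_tX_t^\dagger\dt=\calD_S(P)$.
\item[(ii)] The cost is always nonnegative. In particular, $\Psi(P,S)$ is a well-defined element of $[0,\infty]$.
\item[(iii)] In dimension one, $\Psi(w,1)=w\log(1/w)$ for $0<w\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $P=\sum_b\lambda_b\ketbra{b}$ in an orthonormal eigenbasis, and let $v_b=X\ket b$. Then
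\[
C_t(X;P,S)=\sum_b\Big(\frac{\lambda_b}{t}\,\big\|\ket b-v_b\big\|^2+v_b^\dagger Sv_b-\frac{\lambda_b}{1+t}\Big).
\]
The $b$-th term is a convex quadratic in $v_b$, and its gradient vanishes at
\[
v_b(t)=\lambda_b(\lambda_bI+tS)^{-1}\ket b ,
\]
where we take $v_b(t)=0$ if $\lambda_b=0$.
So $X_t=\sum_b v_b(t)\bra b$ is a minimizer.
For $\lambda_b>0$, the substitution $t=\lambda_b/u$ turns $v_b(t)$ into $u(S+uI)^{-1}\ket b$ and has Jacobian $\lambda_b/u^2$. Hence
\[
\int_0^\infty v_b(t)v_b(t)^\dagger\dt=\int_0^\infty(S+uI)^{-1}\,\lambda_b\ketbra b\,(S+uI)^{-1}\du .
\]
Summing over $b$ proves~(i).

For~(ii), we have $C_t(X;P,S)\ge C_t(X;P,P)$, so we may assume $S=P$.
Then $v_b(t)=\ket b/(1+t)$ whenever $\lambda_b>0$, and the minimum of the $b$-th term is $\lambda_b\big(\frac{t}{(1+t)^2}+\frac{1}{(1+t)^2}-\frac1{1+t}\big)=0$.

For~(iii), the minimizer is $\frac{w}{w+t}$ and its cost is $\frac{w}{w+t}-\frac{w}{1+t}$. Now apply~\eqref{eq:log}.
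\end{proof}

\section{Average-case shadow tomography}
\label{sec:avg}

We first solve an average-case problem in which only one of the $m$ estimates is checked.
The worst-case theorems are deduced in Section~\ref{sec:worst}.

\begin{problem}[Shadow tomography with a hidden index]
\label{prob:avg}
We know a finite family of pairs $(\rho_x,i_x)_{x\in\calL}$, where $\rho_x$ is a state and $i_x\in[m]$, and we know a prior $p$ on $\calL$.
Write $o_x\coloneqq\tr(O_{i_x}\rho_x)$.
A label $\bx\sim p$ is drawn, and we receive only copies of $\rho_{\bx}$.
We must output a vector $\ho\in\mathbb{R}^m$, and we \emph{fail} if $|\ho_{i_{\bx}}-o_{\bx}|>\eps$.
\end{problem}

Labels of probability zero can be deleted, so assume that every $p_x$ is positive.
Set
\[
k\coloneqq\lceil100/\eps^2\rceil,\qquad T\coloneqq\lceil12\log(10m)\rceil .
\]
A \emph{block} is a group of $k$ copies, and its state is $\tau_x\coloneqq\rho_x^{\otimes k}$.
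On a block, let $\Obar_i\coloneqq\frac1k\sum_{j=1}^kO_i^{(j)}$, where $O_i^{(j)}$ is $O_i$ acting on the $j$-th copy.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Guess a state, then simulate it.}
The input is $T$ blocks.
\begin{enumerate}
\item Choose $\bn\in\{1,\ldots,T\}$ uniformly at random.
\item Measure the first $\bn$ blocks with the integral PGM for the states $\tau_y^{\otimes\bn}$ and probabilities $p_y$. Call the outcome $\by$.
\item For each $i\in[m]$, draw $\ho_i$ from the distribution of the eigenvalue obtained when $\Obar_i$ is measured on $\tau_{\by}$. This step is classical, since $\tau_{\by}$ is a known matrix.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}
\label{thm:avg}
On every instance of Problem~\ref{prob:avg}, Algorithm~1 fails with probability at most $1/4$.
\end{theorem}

\subsection{Notation for classes and windows}

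Let $a_x$ be an integer multiple of $\eps/5$ nearest to $o_x$, so that $|a_x-o_x|\le\eps/10$.
The \emph{class} of $x$ is $c(x)\coloneqq(i_x,a_x)$.
Sums over $c$ range over the classes that occur.
For $n\ge1$, define
\[
S_n\coloneqq\sum_xp_x\tau_x^{\otimes n},\qquad
P_{c,n}\coloneqq\sum_{x\,:\,c(x)=c}p_x\tau_x^{\otimes n},\qquad
\Psi_n\coloneqq\sum_c\Psi(P_{c,n},S_n).
\]
Since $0\preceq P_{c,n}\preceq S_n$, Lemma~\ref{lem:ls}(ii) shows that $\Psi_n\ge0$.

For a class $c=(i,a)$, define an operator on one block by
\[
H_c\coloneqq(\Obar_i-aI)^2/\eps^2 .
\]
The operator $e^{-H_c}$ is the Gaussian window of the class.
We need two facts about these operators.
First, in the product state $\tau_x$, the observable $\Obar_{i_x}$ has mean $o_x$ and variance at most $1/k$. Therefore
\begin{equation}
\label{eq:variance}
\tr\big(\tau_xH_{c(x)}\big)\le\frac{1/k+(o_x-a_x)^2}{\eps^2}\le\frac1{50}.
\end{equation}
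Second, the sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral.
Thus $\sum_{j\in\mathbb{Z}}e^{-(s-j/5)^2}\le1+5\sqrt\pi<10$ for every real $s$.
Applying this to the eigenvalues of $\Obar_i/\eps$ and summing over $i$ gives
\begin{equation}
\label{eq:windows}
\sum_ce^{-H_c}\preceq10m\cdot I .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:avg}}

The proof rests on one inequality, which we prove in Section~\ref{sec:deferred}.

\begin{lemma}[Adding a block]
\label{lem:step}
Let $0\preceq P^+\preceq S^+$ act on $A\otimes B$, and let $P=\tr_B(P^+)$ and $S=\tr_B(S^+)$.
For every Hermitian $H$ on $B$,
\[
\Psi(P^+,S^+)\le\Psi(P,S)+\tr\big(P^+\cdot(I\otimes H)\big)-\tr\Big(S^+\cdot\big(\calD_S(P)\otimes(I-e^{-H})\big)\Big).
\]
\end{lemma}

\paragraph{Step 1: errors lower the potential.}
Define the \emph{loss} of the algorithm to be
\[
1-\exp\big(-(\ho_{i_{\bx}}-a_{\bx})^2/\eps^2\big),
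\]
and let $L_n$ be its expectation given $\bn=n$.
Under this conditioning, the probability that $c(\bx)=c$ and $\by=y$ is $\tr(P_{c,n}\cdot\calD_{S_n}(p_y\tau_y^{\otimes n}))$.
By~\eqref{eq:symmetry}, this equals $p_y\tr(\tau_y^{\otimes n}\cdot\calD_{S_n}(P_{c,n}))$.
Given $c$ and $y$, the expected loss is $\tr(\tau_y(I-e^{-H_c}))$. Hence
\begin{align*}
L_n&=\sum_c\sum_yp_y\tr\big(\tau_y^{\otimes n}\cdot\calD_{S_n}(P_{c,n})\big)\cdot\tr\big(\tau_y(I-e^{-H_c})\big)\\
&=\sum_c\tr\Big(S_{n+1}\cdot\big(\calD_{S_n}(P_{c,n})\otimes(I-e^{-H_c})\big)\Big).
\end{align*}
Apply Lemma~\ref{lem:step} with $P^+=P_{c,n+1}$, $S^+=S_{n+1}$, and $H=H_c$, taking $B$ to be the last block, and sum over $c$.
The last terms add up to $L_n$.
The middle terms add up to $\sum_xp_x\tr(\tau_xH_{c(x)})$, so~\eqref{eq:variance} gives
\begin{equation}
\label{eq:drop}
\Psi_{n+1}\le\Psi_n+\frac1{50}-L_n .
\end{equation}

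\paragraph{Step 2: the potential starts small.}
Let $w_c\coloneqq\tr(P_{c,1})>0$ be the probability of class $c$.
Apply Lemma~\ref{lem:step} with $A$ one-dimensional, $P^+=P_{c,1}$, $S^+=S_1$, and $H=H_c+\log(10m\,w_c)\cdot I$.
Here $P=w_c$, $S=1$, and $\calD_S(P)=w_c$.
By Lemma~\ref{lem:ls}(iii), we get
\[
\Psi(P_{c,1},S_1)\le w_c\log\frac1{w_c}+\tr(P_{c,1}H_c)+w_c\log(10m\,w_c)-w_c+\frac{\tr(S_1e^{-H_c})}{10m}.
\]
Now sum over $c$, using $\sum_cw_c=1$.
By~\eqref{eq:windows}, the last two terms contribute at most $0$ in total.
With~\eqref{eq:variance}, this leaves
\begin{equation}
\label{eq:start}
\Psi_1\le\log(10m)+\frac1{50}.
\end{equation}

\paragraph{Step 3: telescoping.}
Combining~\eqref{eq:start} with~\eqref{eq:drop} for $n=1,\ldots,T$ gives
\[
0\le\Psi_{T+1}\le\log(10m)+\frac{T+1}{50}-\sum_{n=1}^TL_n .
\]
The expected loss is therefore $\frac1T\sum_{n=1}^TL_n\le\frac1{12}+\frac1{25}<\frac18$.
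The loss is never negative.
When the algorithm fails, $|\ho_{i_{\bx}}-a_{\bx}|>0.9\eps$, and so the loss exceeds $1-e^{-0.81}>\frac12$.
By Markov's inequality, this has probability at most $1/4$. \qed

\subsection{Deferred proof}
\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $e^{-H}=\sum_zf_z\ketbra z$ in an orthonormal eigenbasis of $B$, so that each $f_z>0$.
Let $P_z\coloneqq(I\otimes\bra z)P^+(I\otimes\ket z)$, and define $S_z$ from $S^+$ in the same way.
Then $0\preceq P_z\preceq S_z$, and we have $\sum_zP_z=P$ and $\sum_zS_z=S$.

Let $X_t$ be the minimizer for $(P,S)$ from Lemma~\ref{lem:ls}(i).
In the problem for $(P^+,S^+)$, we try the block-diagonal matrix
\[
\sum_zX_{t/f_z}\otimes\ketbra z ,
\]
whose cost is $\sum_zC_t(X_{t/f_z};P_z,S_z)$.
Integrating over $t$ and substituting $t=f_zu$ in the $z$-th term, we find
\[
\Psi(P^+,S^+)\le\sum_z\int_0^\infty f_z\cdot C_{f_zu}(X_u;P_z,S_z)\du .
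\]
By the definition of the cost, the integrand is equal to
\[
C_u(X_u;P_z,S_z)\;-\;\Big(\frac{1}{1/f_z+u}-\frac1{1+u}\Big)\tr(P_z)\;-\;(1-f_z)\tr\big(S_zX_uX_u^\dagger\big).
\]
The first of these three terms is nonnegative and the other two are absolutely integrable, so we may integrate them separately.
By linearity, the first terms sum over $z$ to $C_u(X_u;P,S)$, whose integral is $\Psi(P,S)$.
We integrate the second using~\eqref{eq:log} and the third using Lemma~\ref{lem:ls}(i).
The result is
\[
\Psi(P^+,S^+)\le\Psi(P,S)-\sum_z\log(f_z)\tr(P_z)-\sum_z(1-f_z)\tr\big(S_z\cdot\calD_S(P)\big).
\]
Since $H=-\sum_z\log(f_z)\ketbra z$, this is the claimed inequality.
\end{proof}

\subsection{Worst-case shadow tomography}
\label{sec:worst}

It remains to remove the prior and then amplify the success probability.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $\Omega\subset\mathbb{R}^m$ be the product of the spectra of $\Obar_1,\ldots,\Obar_m$.
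This set is finite, so the POVMs on $kT$ copies with outcomes in $\Omega$ form a compact convex set $\calM$.
For every instance of Problem~\ref{prob:avg}, Algorithm~1 implements an element of $\calM$.
For $M\in\calM$, a state $\rho$, and an index $i$, let $\err(M;\rho,i)$ be the probability that measuring $\rho^{\otimes kT}$ with $M$ gives $|\ho_i-\tr(O_i\rho)|>\eps$.
This is a linear function of $M$.

For any finite family $(\rho_x,i_x)_{x\in\calL}$, the minimax theorem and Theorem~\ref{thm:avg} give
\[
\min_{M\in\calM}\max_p\sum_xp_x\err(M;\rho_x,i_x)=\max_p\min_{M\in\calM}\sum_xp_x\err(M;\rho_x,i_x)\le\frac14 .
\]
So one $M\in\calM$ has $\err(M;\rho_x,i_x)\le1/4$ for every $x\in\calL$.
In other words, any finitely many of the closed sets $\{M\in\calM:\err(M;\rho,i)\le1/4\}$ have a common point.
As $\calM$ is compact, some $M$ belongs to these sets for all pairs $(\rho,i)$ at once.
\end{proof}

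\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R$ be the least odd integer with $R\ge8\log(m/\delta)$.
Perform the measurement of Theorem~\ref{thm:weak} on $R$ disjoint sets of copies, and for each $i$ report the median of the $R$ estimates of $\tr(O_i\rho)$.
For a fixed $\rho$, the runs are independent.
The $i$-th median is off by more than $\eps$ only if at least $R/2$ of these estimates are, which by Hoeffding's inequality has probability at most $e^{-R/8}\le\delta/m$.
By a union bound, all $m$ medians are accurate with probability at least $1-\delta$.
The number of copies used is $RkT=O(\log(m)\log(m/\delta)/\eps^2)$.
\end{proof}

\begin{thebibliography}{JRSWW18}

\bibitem[Aar18]{Aar18}
S.~Aaronson.
Shadow tomography of quantum states.
In \emph{STOC}, 2018. arXiv:1711.01053.

\bibitem[AR19]{AR19}
S.~Aaronson and G.~Rothblum.
Gentle measurement of quantum states and differential privacy.
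In \emph{STOC}, 2019.

\bibitem[BO24]{BO24}
C.~B\u{a}descu and R.~O'Donnell.
Improved quantum data analysis.
\emph{TheoretiCS}, 3, 2024.

\bibitem[BT24]{BT24}
S.~Beigi and M.~Tomamichel.
Lower bounds on error exponents via a new quantum decoder.
\emph{IEEE Transactions on Information Theory}, 70, 2024.

\bibitem[COPW26]{COPW26}
S.~Chen, R.~O'Donnell, A.~Pelecanos, and J.~Wright.
Online shadow tomography matching the classical bounds.
arXiv:2607.29686, 2026.

\bibitem[GPSTW26]{GPSTW26}
S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright.
Pretty good shadow tomography.
arXiv:2610.06781, 2026.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[HW12]{HW12}
A.~Harrow and A.~Winter.
How many copies are needed for state discrimination?
\emph{IEEE Transactions on Information Theory}, 58:1--2, 2012.

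\bibitem[JHL26]{JHL26}
F.~G.~Jeronimo, Q.~Huang, and L.~Liu.
Dimension-free polylogarithmic quantum shadow tomography.
arXiv:2608.06345, 2026.

\bibitem[JRSWW18]{JRSWW18}
M.~Junge, R.~Renner, D.~Sutter, M.~Wilde, and A.~Winter.
Universal recovery maps and approximate sufficiency of quantum relative entropy.
\emph{Annales Henri Poincar\'e}, 19:2955--2978, 2018.

\bibitem[Kos86]{Kos86}
H.~Kosaki.
Relative entropy of states: a variational expression.
\emph{Journal of Operator Theory}, 16:335--348, 1986.

\bibitem[Li26]{Li26}
D.~Li.
The one and the many: polynomial-time shadow tomography.
arXiv:2612.32995, 2026.

\bibitem[MG22]{MG22}
J.~Mourtada and S.~Ga\"iffas.
An improper estimator with optimal excess risk in misspecified density estimation and logistic regression.
\emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[PW78]{PW78}
W.~Pusz and S.~L.~Woronowicz.
Form convex functions and the WYDL and other inequalities.
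\emph{Letters in Mathematical Physics}, 2:505--512, 1978.

\bibitem[SBT17]{SBT17}
D.~Sutter, M.~Berta, and M.~Tomamichel.
Multivariate trace inequalities.
\emph{Communications in Mathematical Physics}, 352:37--58, 2017.

\bibitem[Sin25]{Sin25}
P.~Sinha.
Dimension independent and computationally efficient shadow tomography.
In \emph{STOC}, 2025. arXiv:2411.01420.

\bibitem[Sio58]{Sio58}
M.~Sion.
On general minimax theorems.
\emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem[YB99]{YB99}
Y.~Yang and A.~Barron.
Information-theoretic determination of minimax rates of convergence.
\emph{Annals of Statistics}, 27:1564--1599, 1999.

\end{thebibliography}

\end{document}
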